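# Timely Actions on Stale Information: Scaling Laws for the Age of Actuation and the Age of Actuated Information in Energy Harvesting Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Actuation (AoA) is the time since the last action, and the Age of Actuated Information (AoAI) is the age of the data behind it. We determine how far these metrics separate when commands reach an actuator through a line of $n$ energy harvesting nodes. Data and energy arrive as independent Bernoulli processes with rates $\lambda_1$ and $\lambda_2$, each battery holds $B$ units, and a packet can cross several charged nodes in one slot. We first consider all policies that never execute a command older than one already executed. For every $a$ above a constant, the least average AoAI compatible with an average AoA of at most $a$ is $\Theta(\ln n+n(1-\lambda_2)^{2Ba})$. We then analyze greedy forwarding with caches of $K$ packets, for fixed $K$ and $B$. If $B$ divides $K$, the average AoA is $\Theta(\ln n)$ while the average AoAI is $n^{K/(K+B)+o(1)}$. For unit batteries we find the leading constant of the AoA, and greedy forwarding attains the optimal trade-off up to a factor $n^{o(1)}$. If $B$ does not divide $K$, we obtain upper and lower bounds with different exponents.

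## I. Introduction

Goal-oriented communication judges information by what it allows a system to do [1]. When an action needs both a command and energy, timeliness has two meanings: the system should act often, and it should act on recent data. Nikkhah, Ephremides, and Pappas measure the first by the *Age of Actuation (AoA)* [2] and the second by the *Age of Actuated Information (AoAI)* [3], [4]. They show that the two agree when commands are used or dropped at once, and differ when a command can wait in a cache.

This leaves open how much they can differ, and whether a designer must choose between them. At one actuator with a single-packet cache, the difference is at most the wait for one energy unit. We place copies of that device in series, so that the action of each node is to pass the command on. The two metrics then live on exponentially different scales, and one of them can be improved only at an exponential cost in the other.

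### A. Related Work

Closed-form averages for one actuator with a single-packet cache and a unit battery are given in [3], [4]. AoA-optimal scheduling for one actuator without a cache is studied in [5], where improving the AoA can worsen the age of the received data.

Multi-hop age is well understood when transmission opportunities cannot be stored. Each preemptive hop then adds a fixed amount to the average age [6], [7], and preemptive last-generated-first-served forwarding is optimal for exponential transmission times [8]. Two energy harvesting hops with infinite batteries are treated in [9].

The closest many-hop results come from probability theory. The signal-recovery system of van den Berg and Tóth [10], also studied by Volkov [11], is a continuous-time line with unit batteries and *no caches*. Its deliveries form a renewal process with mean spacing of order $\ln n$, and delivered packets suffer no delay. Bhattacharya and Volkov [12] allow a signal to wait for a limited time and study how far signals spread. With caches, packets delay and overwrite one another, and the renewal argument of [10], [11] no longer applies. We know of no earlier scaling law for this case.

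Our proofs borrow two ideas. Paths through time and nodes are standard for lossless tandem queues [13], [14]. Deducing that optimal paths are straight from concentration and curvature is Newman's approach to first-passage percolation [15]. The main new difficulty is packet loss, which breaks the usual path formula. We show that a one-sided version survives and is sufficient.

### B. Contributions

- We determine the optimal AoA–AoAI trade-off up to constant factors, over all policies that execute commands in order of generation. The lower bound holds even for offline policies with unlimited caches.
- We determine the AoAI exponent and the throughput of greedy forwarding whenever $B$ divides $K$. For the device of [4], with $K=B=1$, the AoAI is $n^{1/2+o(1)}$ although the AoA is logarithmic.
- For $B=1$ we find the leading term of the AoA. The cache size then selects a point on the optimal trade-off curve, up to a factor $n^{o(1)}$ in the AoAI.

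## II. System Model

Time is slotted. In each slot a fresh packet reaches node $1$ with probability $\lambda_1$, and each node $j\in\{1,\dots,n\}$ harvests one energy unit with probability $\lambda_2$. These events are independent, and $0<\lambda_1,\lambda_2<1$. We write $\alpha_0(t)$ and $e_j(t)$ for their indicators, and set
$$q=1-\lambda_2,\qquad \theta=\ln(1/q),\qquad \ell=\ln n,\qquad L=\ln\ln n .$$

Each battery holds $B\ge1$ units. A node transmits at most one packet per slot, at a cost of one unit, which may have been harvested in the same slot. Let $\alpha_j(t)$ indicate a transmission by node $j$. A transmission by node $n$ is an *actuation*. Within a slot the nodes act in the order $1,\dots,n$.

**Remark 1.** If each hop took one slot, shifting the clock of node $j$ by $j-1$ would recover this model. The AoA would be unchanged and the AoAI would increase by $n-1$. Our results would then describe the excess over the propagation delay.

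### A. Admissible Policies

The line starts at slot $0$ with empty caches and full batteries. A policy may store or discard any packets and may know all future arrivals. It is *admissible* if the actuated packets have increasing generation times, so that no obsolete command is executed.

### B. Greedy Forwarding

Each node has a first-come first-served cache of $K\ge1$ packets. An arrival at a full cache discards the oldest stored packet, an event indicated by $\delta_j(t)$. The node then transmits if it has both a packet and energy. The cache content $Q_j$ and the battery level $b_j$ at the end of a slot satisfy
$$Q_j(t)=Q_j(t-1)+\alpha_{j-1}(t)-\delta_j(t)-\alpha_j(t),\qquad b_j(t)=\min\{b_j(t-1)+e_j(t)-\alpha_j(t),B\}.\tag{1}$$
We always have $Q_j(t)b_j(t)=0$, and $\chi_j=Q_j-b_j$ evolves as
$$\chi_j(t)=\max\big\{\min\{\chi_j(t-1)+\alpha_{j-1}(t),K\}-e_j(t),\,-B\big\}.\tag{2}$$
For $n=K=B=1$ this is the system of [4, Section II-C].

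Any $nK+B$ consecutive slots with no data and with energy at every node reset the line. Hence there is a unique steady state, indexed by $t\in\mathbb Z$, in which we analyze greedy forwarding. The throughput $\tau_j=\Pr(\alpha_j(t)=1)$ is nonincreasing in $j$.

## III. Analytical Results

Suppose that the last actuation up to slot $t$ took place in slot $s$ and used a packet generated in slot $u$, with $s=u=0$ before the first actuation. Following [4],
$$A(t)=t-s+1,\qquad AI(t)=t-u+1\ge A(t).$$
The averages $\bar A$ and $\overline{AI}$ are the upper limits of the expected time averages. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\lambda_1,\lambda_2,B$ and, for greedy forwarding, on $K$.

### A. The Optimal Trade-off

Let $\overline{AI}^{\,*}_n(a)$ be the infimum of $\overline{AI}$ over admissible policies with $\bar A\le a$.

**Theorem 1.** Let $n\ge2$.

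(i) Every admissible policy satisfies $\overline{AI}\ge c\,n\,q^{2B\bar A}$.

(ii) There is a constant $a_0$ such that, for all $a\ge a_0$,
$$c\,(\ln n+nq^{2Ba})\le \overline{AI}^{\,*}_n(a)\le C\,(\ln n+nq^{2Ba}).$$
The upper bound is attained by a causal policy that uses only time stamps, local information, and unlimited caches.

*Proof.* See Appendix B. ∎

### B. Greedy Forwarding

**Theorem 2.** Fix $K,B\ge1$ and let $\rho=1+\lfloor K/B\rfloor$. For all large $n$, greedy forwarding has the following properties.

(i) The average AoA satisfies
$$\frac{\ln n}{2(K+B)\theta}-CL\le\bar A\le\frac{\ln n}{\theta}+C .$$

(ii) The average AoAI satisfies
$$n^{1-1/\rho}\,e^{-CL^2}\le\overline{AI}\le C\,n^{K/(K+B)}(\ln n)^{13}.$$

(iii) If $B$ divides $K$, then
$$\overline{AI}=n^{K/(K+B)}e^{O(L^2)},\qquad \frac1{\tau_n}=\frac{\ln n}{(K+B)\theta}+O(L^2).$$

(iv) If $B=1$, then
$$\bar A=\frac{\ln n}{2(K+1)\theta}+O(L^2).$$

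*Proof.* See Appendix C. ∎

**Remark 2.** If $B$ does not divide $K$, the exponents in (ii) differ, and we do not determine the true one. In particular, the lower bound is trivial for $K<B$.

The results are summarized in Table I.

**Table I.** Average AoA and AoAI in a line of $n$ nodes.

| Policy | Average AoA | Average AoAI |
|---|---|---|
| Greedy, $K=B=1$ | $\sim\ln n/(4\theta)$ | $n^{1/2+o(1)}$ |
| Greedy, $B=1$ | $\sim\ln n/(2(K+1)\theta)$ | $n^{K/(K+1)+o(1)}$ |
| Greedy, $B$ divides $K$ | $\Theta(\ln n)$ | $n^{K/(K+B)+o(1)}$ |
| Optimal with $\bar A\le a$, $a\ge a_0$ | $\le a$ | $\Theta(\ln n+nq^{2Ba})$ |

## IV. The Relations between the AoA and the AoAI

### A. Optimal Policies

By Theorem 1, the least possible AoAI is $\Theta(\ln n)$. Every admissible policy with $\overline{AI}=n^{o(1)}$ has $\bar A\ge(1-o(1))\ln n/(2B\theta)$. Lowering the AoA to a fraction $\phi\in(0,1)$ of this value raises the best possible AoAI to order $n^{1-\phi}$. A bounded AoA forces an AoAI of order at least $n$.

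### B. Greedy Forwarding

For $B=1$, Theorem 2(iv) gives $nq^{2\bar A}=n^{K/(K+1)}e^{O(L^2)}$. Comparing Theorems 1 and 2 gives the following.

**Corollary 1.** For $B=1$ and any fixed $K\ge1$, the AoAI of greedy forwarding is within a factor $e^{O((\ln\ln n)^2)}$ of the least AoAI of any admissible policy with the same or a smaller average AoA.

Thus, with unit batteries, a larger cache makes actions more frequent by a constant factor and makes their data older by a power of $n$. Neither the exponent nor the leading term of the AoA depends on $\lambda_1$.

The following picture explains the exponent, although it is not a proof. Let packets be $g$ slots apart. A node delays a packet if it harvests nothing for about $Bg$ slots, and discards one if it harvests nothing for about $(K+B)g$ slots. Discards thin the stream until $nq^{(K+B)g}\approx1$. The accumulated delay is then $nq^{Bg}\approx n^{K/(K+B)}$. The hard part is to exclude short bursts of packets, which could cause many more discards than the average spacing suggests.

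## V. Conclusions

In a line of energy harvesting nodes, the frequency of actions and the freshness of their data obey an exponential trade-off, which we determined up to constant factors. Greedy forwarding with unit batteries nearly attains this trade-off, at a point where the AoA is logarithmic and the AoAI is polynomial in the number of nodes. The greedy exponent when $B$ does not divide $K$ remains open, including the case $K=1$, $B\ge2$.

## Appendix A. Staircases and Trails

**Lemma 1.** A greedy node that receives a packet and harvests a unit during an interval transmits during that interval. Hence, under greedy forwarding,
$$\Pr(A(t)>z)\le(1-\lambda_1)^z+nq^z .\tag{3}$$

*Proof.* Otherwise the node ends the interval with both a packet and energy. By induction along the line, an interval without an actuation has no data arrival, or has a node that harvests nothing. ∎

A *path* is a map $\beta$ from an interval of slots $(s,t]$ to $\{0,\dots,n\}$. A *run* is a maximal interval on which $\beta$ is constant. A *staircase* is a nondecreasing path with values at least $1$. For paths and staircases, respectively, define
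$$\operatorname{flow}(\beta)=\sum_u\alpha_{\beta(u)}(u),\qquad \operatorname{cost}(\beta)=B\cdot\#\{\text{runs}\}+\sum_ue_{\beta(u)}(u).$$
The battery constraint gives $\operatorname{flow}(\beta)\le\operatorname{cost}(\beta)$ for every staircase. Cutting a staircase in two raises the total cost by at most $B$, and joining two staircases does not raise it.

Consider greedy nodes with any input $\alpha_0$ and with finite or unlimited caches. If $b_i(t)=0$, the *trail from $(i,t)$* is the nondecreasing path $\pi$ built backward in time as follows.

1. Let $s<t$ be the last slot with $b_i(s)=B$, and set $\pi=i$ on $(s,t]$.
2. If some $j<i$ has $Q_j(s)>0$, take the largest such $j$ and repeat from $(j,s)$.
3. Otherwise, set $\pi=0$ on all slots up to $s$. We say that the trail *reaches the source* at $s$.

By construction,
$$Q_j(u-1)=0\quad\text{whenever }\pi(u-1)<j\le\pi(u).\tag{4}$$

**Lemma 2.** Let $\pi$ be a trail, restricted to an interval $(s,t']$.

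(a) On a complete run at a node $j\ge1$, the flow equals the cost. On a final part of such a run, the flow is at least the energy harvested. If $\pi\ge1$ on $(s,t']$, then $\operatorname{flow}(\pi)\ge\operatorname{cost}(\pi)-2B$.

(b) If $\gamma$ is a nondecreasing path on $(s,t']$ with $\pi(s)\le\gamma(u)\le\pi(u)$ for all $u$, then
$$\operatorname{flow}(\gamma)\ge\operatorname{flow}(\pi)+\sum_{\gamma(t')<j\le\pi(t')}Q_j(t')+\sum_{u\in(s,t']}\ \sum_{\gamma(u)<j\le\pi(u)}\delta_j(u).$$

*Proof.* (a) The battery is never full during a run, so no energy is wasted. On any part $(u,v]$ of the run, the flow is $b_j(u)-b_j(v)$ plus the energy harvested. A complete run starts from level $B$ and ends at level $0$. Only the first and last runs in $(s,t']$ can be incomplete.

(b) Put $Z(s)=0$ and $Z(u)=\sum_{\gamma(u)<j\le\pi(u)}Q_j(u)$. By (4) and the monotonicity of $\gamma$, we have $\sum_{\gamma(u)<j\le\pi(u)}Q_j(u-1)\le Z(u-1)$. Summing (1) over these $j$ gives
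$$Z(u)\le Z(u-1)+\alpha_{\gamma(u)}(u)-\alpha_{\pi(u)}(u)-\sum_{\gamma(u)<j\le\pi(u)}\delta_j(u).$$
Now sum over $u$. ∎

## Appendix B. Proof of Theorem 1

### A. The Lower Bounds

We may assume $\overline{AI}<\infty$. Put $p=\lceil2B\bar A\rceil+2\le5B\bar A$ and $\nu=nq^p$. If $\nu\le8p$, then $\overline{AI}\ge\bar A\ge\nu/(40B)$. Otherwise, let $k=\lfloor\nu/2\rfloor$ and $x=kp$.

Fix $t$ and scan the nodes in order. Look for a node $j_1$ that harvests nothing in $(t,t+p]$, then for a later node $j_2$ that harvests nothing in $(t+p,t+2p]$, and so on. Each scanned node succeeds independently with probability $q^p$. By the Chernoff bound, the event $\mathcal G_t$ that we find $j_1<\dots<j_k$ has probability at least $1-e^{-\nu/8}\ge1-1/p$.

On $\mathcal G_t$, consider a packet generated after $t$ and actuated by $t+x$. Take the first $h$ for which it leaves $j_h$ by slot $t+hp$. It leaves $j_h$ during $(t+(h-1)p,t+hp]$, when that node can send at most $B$ packets. Hence there are at most $Bk$ such packets.

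Let $z(t)$ count the slots $u\in(t,t+x]$ with $AI(u)>u-t$. By admissibility they form an initial segment. On $\mathcal G_t$, the remaining slots split into at most $Bk$ cycles, each starting with an actuation. With $v=p/B$, a cycle of length $g$ contributes at least $g^2/2\ge vg-v^2/2$ to the sum of the AoA. Therefore
$$\sum_{u=t+1}^{t+x}A(u)\ge v\Big(\frac x2\,\mathbf 1_{\mathcal G_t}-z(t)\Big).$$
Each slot $u$ is counted in $z(t)$ for at most $AI(u)$ values of $t$. Taking expectations and averaging over $t$ gives
$$\overline{AI}\ge\Big(1-\frac1p\Big)\frac x2-\frac{x\bar A}{v}=k\Big(\frac{p-1}2-B\bar A\Big)\ge\frac k2\ge\frac\nu8 .$$
Since $\nu\ge q^3nq^{2B\bar A}$, this proves (i).

Moreover, either $\overline{AI}\ge\bar A\ge\ell/(4B\theta)$, or (i) gives $\overline{AI}\ge c\sqrt n$. Thus $\overline{AI}\ge c\ell$, and the lower bound in (ii) follows.

### B. The Upper Bound

Fix an integer $g$ with $g_0\le g\le g_0+\lceil\ell/(B\theta)\rceil$, where $g_0$ is a large constant. At each multiple of $g$, node $1$ *admits* the freshest packet received in the last $g$ slots, if there is one, and discards the others. Admitted packets are forwarded greedily, in order and without loss. The only exception is that a packet becomes *available* to node $n$ no earlier than $\Delta$ slots after its admission. We choose $\Delta$ below.

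Define
$$V(t)=\max\{t-s-g\operatorname{cost}(\beta)\},$$
where the maximum is over $0\le s\le t$ and staircases $\beta$ on $(s,t]$. The empty staircase gives $V(t)\ge0$.

*Step 1: a bound on $V$.* Let $\eta=\theta/2$ and $d=\lfloor\epsilon q^{-Bg}\rfloor$, where $\epsilon$ is a small constant. Divide the nodes into $N=\lceil n/d\rceil$ consecutive groups of at most $d$ nodes. For a group and an interval of $z$ slots, let
$$\zeta=\max_je^{\eta(z-Bg-gS_j)},$$
where $j$ ranges over the group and $S_j$ is the energy that $j$ harvests in the interval.

Put $q'=q+e^{-\eta g}$. For large $g_0$ we have $(q'/q)^{Bg}\le2$, $q'\le q^{4/5}$, and $d\ge\epsilon q^{-Bg}/2\ge1$. With $w=z-Bg$,
$$\mathbb E\zeta\le e^{\eta w}\min\{1,d\,q'^{\,z}\}\le e^{\eta w}\min\{1,2\epsilon\,q'^{\,w}\}.$$
This is at most $(2\epsilon)^{1/4}e^{\theta w/4}$ for $w\le0$, and at most $2\epsilon e^{-3\theta w/10}$ for $w>0$. Choose $\epsilon$ so that these bounds sum to at most $1/2$.

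The runs of a staircase occupy disjoint slots, so the corresponding factors $\zeta$ are independent. Summing over the run lengths and over nondecreasing sequences of $k$ groups gives
$$\mathbb Ee^{\eta V(t)}\le\sum_{k\ge0}\binom{N+k-1}{k}2^{-k}=2^N .$$
Take $\Delta=\lceil(N\ln2+10\ell)/\eta\rceil\le C(\ell+nq^{Bg})$. Then $\Pr(V(t)>\Delta)\le n^{-10}$ and $\mathbb EV(t)^2\le C\Delta^2$.

*Step 2: every packet admitted by slot $t-V(t)$ has left node $n-1$ by slot $t$.* Let $i\le n-1$ be the last node with $Q_i(t)>0$. If there is none, the claim is clear. Let the trail $\pi$ from $(i,t)$ reach the source at $s$, where the source is now the admission process.

By Lemma 2 with $\gamma\equiv0$, the number of packets in nodes $1,\dots,i$ is at most the number of admissions in $(s,t]$ minus $\operatorname{cost}(\pi)$. The interval $(s,s+g\operatorname{cost}(\pi)]$ contains at most $\operatorname{cost}(\pi)$ admissions, and it ends no earlier than $t-V(t)$. Hence the stored packets are no more numerous than the admissions in $(t-V(t),t]$. They are the most recent admissions, which proves the claim.

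*Step 3: every packet admitted by slot $t-\Delta-V(t)$ has been actuated by slot $t$.* If no available packet waits at node $n$ at the end of slot $t$, this follows from Step 2. Otherwise, let $s<t$ be the last slot in which its battery is full, and let $S$ be the energy it harvests in $(s,t]$.

No available packet waits at $s$, and $B+S$ packets are actuated in $(s,t]$. Thus every packet admitted by $s-\Delta-V(s)+g(B+S)$ has been actuated. Appending a run at node $n$ shows that $V(t)\ge V(s)+t-s-g(B+S)$, and the claim follows.

*Step 4: the averages.* The variable $V(t)$ is independent of the data arrivals. Each multiple of $g$ has an admission independently with probability $1-(1-\lambda_1)^g\ge\lambda_1$. Step 3 therefore gives $(\mathbb E\,AI(t)^2)^{1/2}\le C(\Delta+g)$.

Suppose $V(t)\le\Delta$, and let $u$ be the last admission slot up to $t-\Delta$. By Step 2, that packet becomes available during $[u+\Delta,t]$. By Lemma 1, $A(t)$ is at most $t-\Delta-u+1$ plus the time since node $n$ last harvested. The long-run average of this bound is at most $g/2+C$. By Cauchy–Schwarz and $A\le AI$, the event $V(t)>\Delta$ adds at most $C(\Delta+g)n^{-5}\le C$. Hence, for a constant $C_1$,
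$$\bar A\le g/2+C_1,\qquad \overline{AI}\le C(\ell+nq^{Bg}).$$
Taking $a_0=C_1+g_0$ and $g=\min\{\lfloor2(a-C_1)\rfloor,\ g_0+\lceil\ell/(B\theta)\rceil\}$ proves (ii). ∎

## Appendix C. Proof of Theorem 2

Throughout, $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$. Polynomially many such events hold together w.o.p. The number $\epsilon_0>0$ is arbitrary but fixed, and constants may depend on it.

### A. The Cost of Staircases

Cut a path on $x$ slots into $k$ *segments*, on each of which it is constant. Let $x'$ be the number of slots in which the path is at least $1$. Let $S^\circ$ be the energy along the path in those slots, omitting the last slot of each segment.

**Lemma 3.** Let $p\ge\epsilon_0\ell$ be an integer. W.o.p., every segmented path on a given interval of $x$ slots with total variation at most $xq^{-p}\ell^{-5}$ satisfies
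$$Bk+S^\circ\ge Bx'/p-x\ell^{-5/2}-\ell .$$

*Proof.* Let $M=xq^{-p}\ell^{-5}\ge x$. There are at most $n+1$ initial nodes, $x^k/k!$ choices of segment lengths, and $2^k(M+k)^k/k!\le(4M)^k/k!$ choices of increments.

Put $w=q^{p/B}$ and $z=x\ell^{-5/2}+\ell$. Since $\mathbb Ew^{e_j(u)}\le q+w$, a given path violates the inequality with probability at most
$$w^{z+Bk-Bx'/p}\,\mathbb Ew^{S^\circ}\le w^zq^{(p-1)k}e^{xw/q}.$$
Using $\sum_ky^k/(k!)^2\le e^{2\sqrt y}$, the union bound is at most $(n+1)w^z\exp(Cx\ell^{-5/2})$. This is at most $e^{-c\ell^2}$, because $w\le e^{-c\ell}$. ∎

**Lemma 4.** Fix an integer $p\ge1$, an interval of $x\le n$ slots, and at least $xq^{-p}\ell^2$ consecutive nodes. W.o.p., some staircase on these slots and nodes has cost at most $B\lceil x/p\rceil$.

*Proof.* Cut the slots into $\lceil x/p\rceil$ intervals of length at most $p$. Assign to them consecutive groups of $\lfloor q^{-p}\ell^2\rfloor$ nodes. W.o.p., each group contains a node that harvests nothing in its interval. ∎

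A *rectangle* of width $m$ and duration $x$ consists of $m+1$ consecutive nodes and $x$ consecutive slots. Let $D$ be the least cost of a staircase in it, and put $F(m,x)=\mathbb ED$ and $F(0,0)=0$. Then $F$ is nonincreasing in $m$, and
$$F(m+m',x+x')\le F(m,x)+F(m',x').\tag{5}$$

McDiarmid's inequality [16] states that a function of $x$ independent arguments, each of which can change it by at most $1$, deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/x}$. Changing all harvests in one slot changes $D$ by at most $1$. Therefore, w.o.p.,
$$|D-F(m,x)|\le\ell\sqrt x .\tag{6}$$

Suppose $\ell^4\le x\le n$, $m<n$, and $m/x\ge n^{\epsilon_0}$. Apply Lemma 3 with $p=\lceil(\ln(m/x)+5L)/\theta\rceil$, and Lemma 4 with $p=\lfloor(\ln(m/x)-2L)/\theta\rfloor$. Since $0\le D\le B+x$ always holds, we obtain
$$\frac{B\theta x}{\ln(m/x)+\omega}\le F(m,x)\le\frac{B\theta x}{\ln(m/x)-\omega},\qquad \omega=C_0L,\tag{7}$$
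for a constant $C_0\ge1$.

### B. Steep Trails

Write $\pi^+=\max\{\pi,1\}$. The trail from $(i,t)$ is *$W$-steep* if there is $s<t$ such that $\pi\ge1$ on $(s,t]$ and $i-\pi^+(s)\ge W(t-s)$. A trail that is not $W$-steep, with $W\ge1$, satisfies
$$i-\pi(u)\le2W(t-u)\quad\text{for all }u\le t.\tag{8}$$

Put $X=\lceil\ell^{16}\rceil$. The next lemma shows that steepness over any time scale forces steepness over the last $X$ slots.

**Lemma 5.** Let $W\ge n^{\epsilon_0}$. W.o.p., if the trail from $(i,t)$ is $W$-steep, then there is $s\in[t-X,t)$ with $\pi\ge1$ on $(s,t]$ and $i-\pi^+(s)\ge We^{-CL^2}$.

*Proof.* Assume (6) for all rectangles with slots in $(t-n,t]$. Consider any $s$ with $\pi\ge1$ on $(s,t]$, and put $x=t-s$ and $m=i-\pi^+(s)$. Suppose that $x>X$ and $m/x\ge n^{\epsilon_0/2}$, which implies $x\le n$. Let $y=\lceil\ell^4\sqrt x\rceil\le x^{4/5}$. We claim that
$$\frac{i-\pi(t-y)}{y}\ge e^{-CL}\,\frac mx.\tag{9}$$
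Given the claim, start from the $s$ in the definition of steepness and repeatedly replace $s$ by $t-y$. After $O(L)$ steps we have $x\le X$. The ratio $m/x$ stays above $We^{-CL^2}\ge n^{\epsilon_0/2}$ throughout, which proves the lemma.

To prove (9), we may assume $i-\pi(t-y)\le m/2$. Let $\gamma$ be an optimal staircase, of cost $D$, in the rectangle $[\pi^+(s),i]\times(s,t]$. We first find a staircase $\beta$ in this rectangle with
$$\beta(t-y)\ge\pi(t-y),\qquad\operatorname{cost}(\beta)\le D+4B.\tag{10}$$
If $\gamma(t-y)\ge\pi(t-y)$, take $\beta=\gamma$. Otherwise, let $(s',t']$ be the maximal interval containing $t-y$ on which $\gamma<\pi$. On this interval $\gamma\ge\pi(s')$, so Lemma 2 gives
$$\operatorname{cost}(\pi)\le\operatorname{flow}(\pi)+2B\le\operatorname{flow}(\gamma)+2B\le\operatorname{cost}(\gamma)+2B .$$
Replacing $\gamma$ by $\pi$ on $(s',t']$ yields a staircase that satisfies (10).

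Set $\beta(s)=\pi^+(s)$ and $m_2=i-\beta(t-y)\le m/2$. The interval $(s,t-y]$ is covered by at most $x/y$ subintervals of length $y$. One of them, $(u,u+y]$, has
$$m_1=\beta(u+y)-\beta(u)\ge my/(2x).$$

Cut $\beta$ at $u$, $u+y$, and $t-y$. The four pieces, some possibly empty, lie in rectangles whose widths sum to $m$ and whose durations sum to $x$. Two of these rectangles have dimensions $(m_1,y)$ and $(m_2,y)$. By (6), $\operatorname{cost}(\beta)$ is at least the sum of the four values of $F$, minus $3B+4\ell\sqrt x$.

By (10) and (6), $\operatorname{cost}(\beta)\le F(m,x)+\ell\sqrt x+4B$. By (5), $F(m,x)$ is at most $F(m_1+m_2,2y)$ plus the values of $F$ for the other two rectangles. Those two values cancel, and $F(m_1+m_2,2y)\le F(m_1,2y)$. Thus
$$F(m_1,y)+F(m_2,y)-F(m_1,2y)\le5\ell\sqrt x+7B.\tag{11}$$

Let $r=\ln(m_1/y)\le\ell$, and use (7) with $\epsilon_0/3$ in place of $\epsilon_0$. If $m_2\le m_1e^{-7\omega}$, then (7) and the monotonicity of $F$ bound the left side of (11) from below by
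$$B\theta y\Big(\frac1{r+\omega}+\frac1{r-5\omega}-\frac2{r-\omega-1}\Big)\ge2B\theta y\Big(\frac1{r-2\omega}-\frac1{r-\omega-1}\Big)\ge B\theta\ell^2\sqrt x .$$
This contradicts (11). Hence $i-\pi(t-y)\ge m_2>e^{-7\omega}my/(2x)$, which is (9). ∎

For $\kappa\in\{0,K\}$, define the event
$$\mathcal E_\kappa(i,t)=\{b_i(t-1)=0,\ Q_i(t-1)+\alpha_{i-1}(t)\ge\kappa+1\}.$$
The event $\mathcal E_K(i,t)$ is exactly a discard at node $i$ in slot $t$. On $\mathcal E_\kappa(i,t)$ we have $b_i(t)=0$, so the trail from $(i,t)$ is defined, and
$$Q_i(t)+\delta_i(t)\ge\kappa+1-e_i(t).\tag{12}$$

**Lemma 6.** For $n^{\epsilon_0}\le W\le n$,
$$\Pr\big(\mathcal E_\kappa(i,t)\text{ holds and the trail from }(i,t)\text{ is }W\text{-steep}\big)\le W^{-1-\lfloor\kappa/B\rfloor}e^{CL^2}.$$

*Proof.* Work on the events of Lemmas 4 and 5, whose failure probability is negligible. Take $s$ from Lemma 5, so that $i-\pi^+(s)\ge d_0:=We^{-CL^2}$. Put $d_r=d_0X^{-10r}$, and let $k_r$ be the number of runs of $\pi$ in $(s,t]$ at nodes above $i-d_r$. Since $1\le k_r\le X$, some $r\le\log_2X$ has $k_{r+1}\ge k_r/2$.

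Among the nodes in $(i-d_r,i]$, there is a stretch of at least $d_r/(2X)$ consecutive nodes that $\pi$ does not visit in $(s,t]$. Choose $s'\in[s,t)$ so that this stretch lies strictly between $\pi(s')$ and $\pi(s'+1)$, and put $x=t-s'\le X$. Then $(s',t]$ consists of $k\le k_r$ complete runs at nodes above $i-d_r$. The last $\lceil k/2\rceil$ of them are above $i-d_{r+1}$.

Let $p$ be the largest integer with $Xq^{-p}\ell^2\le d_r/(2X)$, so that $q^p\le X^3/d_r$. Lemma 4 provides a staircase $\gamma$ on $(s',t]$, inside the stretch, of cost at most $B\lceil x/p\rceil$. Let $\sigma$ be the energy along $\pi$ in $(s',t-1]$. Lemma 2 and (12) give
$$B\lceil x/p\rceil\ge\operatorname{flow}(\gamma)\ge Bk+\sigma+\kappa+1 .$$
Therefore
$$x-1\ge p\big(k+\lfloor\sigma/B\rfloor+\lfloor\kappa/B\rfloor\big).\tag{13}$$

We bound the probability that any staircase ending at $(i,t)$ has these properties. Fix $r$, $k$, and $\sigma$. There are at most $X^k$ choices of run lengths. Since the last node is $i$, there are at most $(d_rd_{r+1})^{k/2}/d_{r+1}$ choices of nodes. Each staircase has exactly $\sigma$ units in its first $x-1$ slots with probability at most $X^\sigma q^{x-1-\sigma}$. By (13), the total for this $r$ is at most
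$$\frac{q^{p\lfloor\kappa/B\rfloor}}{d_{r+1}}\ \sum_{k\ge1}\big(X^{-4}d_rq^p\big)^k\ \sum_{\sigma\ge0}(X/q)^\sigma q^{p\lfloor\sigma/B\rfloor}.$$
The first sum is at most $1$, and the second is at most $2B(X/q)^B$. Both $d_{r+1}$ and $q^{-p}$ are at least $We^{-CL^2}$, because $r=O(L)$ and $\ln X=O(L)$. Summing over $r$ completes the proof. ∎

### C. The Throughput

**Lemma 7.** If $K\ge B$, then $B/\tau_n\le\ell/(\rho\theta)+CL^2$.

*Proof.* Call a discard *steep* if its trail is $W$-steep, and *shallow* otherwise. Take $W=n^{1/\rho}e^{C'L^2}$ with a large constant $C'$. By Lemma 6, the expected number of steep discards per slot in the whole line is at most $\ell^{-3}$. We construct a path that carries a large flow and has no shallow discard downstream of it.

*Step 1: the path.* Let $T=n^3$. Build $\Gamma$ on $(0,T]$ backward in time, starting with the zero path as the current trail. In slot $t$, check for a shallow discard at a node larger than the value of the current trail at $t$. If there is one, take the largest such node $i$, and make the trail from $(i,t)$ current. Let $\Gamma(t)$ be the value of the current trail at $t$.

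Every shallow discard $(j,t)$ then has $j\le\Gamma(t)$. The path consists of *pieces*. Each piece is a final part of a trail from a shallow discard, except possibly for a last piece at node $0$. By (8), the upward steps of $\Gamma$ total at most $2WT$. Its total variation is therefore at most $4WT+n\le5WT$.

*Step 2: conservation.* Put $Z(t)=\sum_{j>\Gamma(t)}Q_j(t)$. By (1),
$$Z(t)=\sum_{j>\Gamma(t)}Q_j(t-1)+\alpha_{\Gamma(t)}(t)-\alpha_n(t)-\sum_{j>\Gamma(t)}\delta_j(t).$$
Inside a piece, the first sum equals $Z(t-1)$ by (4). If the preceding piece ends at $(i,t-1)$, then $i$ exceeds the value at $t-1$ of the trail followed in slot $t$. In that case (4) shows that the first sum is at least $Z(t-1)+Q_i(t-1)$. Summing over $t$ gives
$$\sum_{t=1}^T\alpha_n(t)+\#\{\text{steep discards}\}+nK\ge\operatorname{flow}(\Gamma)+\sum Q_i(t),\tag{14}$$
where the last sum is over the discards $(i,t)$ that end pieces.

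Take the runs of the individual pieces as the $k$ segments of $\Gamma$, and let $f_0$ be the flow of $\Gamma$ at node $0$. In each piece, every run but the earliest is complete and carries $B$ plus its energy. The earliest run carries at least its energy, or else lies at node $0$.

At the discard that ends a piece, $Q_i(t)=K-e_i(t)\ge B-e_i(t)$. This supplies the missing $B$, since $S^\circ$ omits $e_i(t)$. Allowing for a last piece at node $0$, the right side of (14) is at least $\Phi-B$, where
$$\Phi=f_0+Bk+S^\circ .$$

*Step 3: the size of $\Phi$.* Let $T_0$ be the number of slots with $\Gamma=0$. Lemma 3 with $p=\lceil\ln(5W\ell^5)/\theta\rceil$ gives, w.o.p.,
$$\Phi\ge B(T-T_0)/p-2T\ell^{-5/2}.$$
Divide time into consecutive blocks of $y=\lceil2L/\lambda_1\rceil$ slots. Let $U$ count the complete blocks in $(0,T]$ without a data arrival, so that $\mathbb EU\le T/(y\ell^2)$. A segment of length $z$ at node $0$ contains at least $z/y-2$ complete blocks. Each of these contributes to $f_0$ or to $U$. Hence
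$$T_0\le y(f_0+U+2k)\le y(2\Phi+U).$$
Combining the last two displays and taking expectations gives $(1+2By/p)\,\mathbb E\Phi\ge BT/p-CT\ell^{-5/2}$. By (14),
$$\tau_n\ge\frac B{p+2By}-C\ell^{-5/2}.$$
Since $p=\ell/(\rho\theta)+O(L^2)$, the lemma follows. ∎

### D. The Duration of Trails

**Lemma 8.** Let $H=\ell^{11}n^{K/(K+B)}$. For each $t$, w.o.p., every trail from a point $(i,t)$ reaches the source within $H$ slots, and $\sum_jQ_j(t)\le H$.

*Proof.* The second claim follows from the first by Lemma 2(b), with $\gamma\equiv0$ and with $i$ the last nonempty node. For the first claim, we show that a longer trail would force more discards than there are packets.

*Step 1: runs are short.* Suppose that, for $K+2B$ consecutive slots, node $j$ harvests in every slot and node $j-1$ harvests in none. For $j=1$, suppose instead that no data arrive. Node $j$ receives at most $B$ packets, so by (2) its battery becomes full at some point. Thus, w.o.p., every battery is full at least once in every $\lfloor\ell^2\rfloor$ consecutive slots of $(t-n^2,t]$.

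Let $u_j$ be the last slot up to $t$ with $\pi\le j$. It follows that $u_j-u_0\le j\ell^2$ for $0\le j\le i$, where $u_i=t$.

*Step 2: choice of a window.* Put $M=K+B$, $\epsilon=K/(2M)$, and $h(m)=\ell^{11}(nm)^\epsilon$. Suppose $t-u_0>H=h(n)$, and take the least $m$ with $u_m-u_0>h(m)$. Step 1 gives $m>n^\epsilon$. Minimality gives $u_{\lfloor m/2\rfloor}-u_0\le2^{-\epsilon}h(m)$.

Choose $\lceil\ell^3\rceil$ disjoint stretches of $\lfloor m/(4\ell^3)\rfloor$ nodes in $(0,m/2]$. One of them, $(j_0,j_1]$, has $u_{j_1}-u_{j_0}\le h(m)/\ell^3$. The window $J=(u_{j_1},u_m]$ has length $x$ satisfying
$$x\ge(1-2^{-\epsilon})h(m)\ge c\,\ell^{11}m^{K/M},\qquad u_{j_1}-u_{j_0}\le Cx\ell^{-3}.$$

Let $p=\lceil\ln(m^{B/M}\ell^{-5})/\theta\rceil=\Theta(\ell)$. Then $m\le xq^{-p}\ell^{-5}$, so Lemma 3 applies to $\pi$ on $J$. This window consists of complete runs, so w.o.p. the flow of $\pi$ on $J$ is at least $Bx/p-2x\ell^{-5/2}$.

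For $j\in(j_0,j_1]$, apply Lemma 2(b) with $\gamma\equiv j-1$ on $(u_{j-1},u_m]$. Node $j$ receives at least the flow of $\pi$ on $J$ during that interval. At most $Cx\ell^{-3}$ of these packets arrive before $J$. Hence
$$\text{every node in }(j_0,j_1]\text{ receives at least }Bx/(p+1)\text{ packets in }J.\tag{15}$$
Lemma 2(b) with $\gamma\equiv j_0$ on $(u_{j_0},u_m]$ also gives
$$\text{the nodes in }(j_0,j_1]\text{ discard at most }u_m-u_{j_0}\le2x\text{ packets in }J.\tag{16}$$

*Step 3: w.o.p., (15) and (16) do not both hold.* There are polynomially many choices of $m$, $j_0$, and $J$, so we may regard them as fixed. Put $G=\lfloor(Bx/(p+1)-1)/M\rfloor$. Then $G\ge cx/\ell$ and $x/G\le Mp/B+C$.

Under (15), node $j$ has arrival slots $v_0<v_1<\dots<v_{GM}$ in $J$. If it harvests nothing in $[v_{(g-1)M},v_{gM})$, then by (2) it discards a packet in $(v_{(g-1)M},v_{gM}]$. Given all upstream arrivals and harvests, these $G$ events are independent. By convexity, their probabilities sum to at least $Gq^{x/G}$.

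Let $Y$ count these events over the nodes in $(j_0,j_1]$, and put
$$\mu=(j_1-j_0)\,G\,q^{x/G}\ge c\,\frac m{\ell^3}\cdot\frac x\ell\cdot\frac{\ell^5}m=c\,\ell x .$$
Conditioning on the nodes one after another gives $\mathbb E[e^{-Y};(15)]\le e^{-(1-1/e)\mu}$. Thus the probability that (15) holds with $Y\le\mu/2$ is at most $e^{-\mu/8}\le e^{-c\ell^2}$. Since $\mu/2>2x$, this contradicts (16) w.o.p. ∎

### E. Completion of the Proof

*Upper bound in (ii).* If $AI(t)>z$, every packet actuated in $(t-z,t]$ was stored in the line at slot $t-z$. Take $z_0=(\lceil H\rceil+1)\lceil\ell^2\rceil$. By Lemma 8, w.o.p. at most $H$ packets were stored at $t-z_0$. By (3), w.o.p. more than $H$ actuations occur in $(t-z_0,t]$. Thus $AI(t)\le z_0$ w.o.p.

The line never stores more than $nK$ packets. Hence $AI(t)>z$ forces one of $nK+1$ fixed intervals of length $\lfloor z/(nK+1)\rfloor$ to have no actuation. By (3), $\sum_{z\ge n^3}\Pr(AI(t)>z)=o(1)$. Therefore $\overline{AI}\le z_0+o(1)\le C\ell^{13}n^{K/(K+B)}$.

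*Lower bound in (ii).* Suppose node $j$ receives packets in slots $v_0<\dots<v_B=t$ and harvests nothing in $[v_0,t]$. Then $Q_j(t)\ge1$ by (2). The harvests at node $j$ are independent of its input. Given an arrival at $t$, the mean span $t-v_0$ of the last $B+1$ arrivals is $B/\tau_{j-1}$. Jensen's inequality gives
$$\Pr(Q_j(t)\ge1)\ge\tau_{j-1}q^{1+B/\tau_{j-1}}\ge\tau_nq^{1+B/\tau_n}.$$
The stored packets were generated in distinct slots, all later than the generation of the last actuated packet. Thus $AI(t)\ge\sum_jQ_j(t)$, and
$$\overline{AI}\ge n\,\tau_n\,q^{1+B/\tau_n}.\tag{17}$$
For $K\ge B$, Lemma 7 now gives the lower bound. For $K<B$, it follows from $\overline{AI}\ge1$.

*Part (i).* The upper bound follows by summing (3), truncated at $1$, over $z$. The lower bound follows from Theorem 1(i) and the upper bound in (ii).

*Part (iii).* If $B$ divides $K$, then $B\rho=K+B$, so the exponents in (ii) agree. Lemma 7 gives the upper bound on $1/\tau_n$, and in particular $\tau_n\ge c/\ell$. The lower bound on $1/\tau_n$ follows from (17) and the upper bound in (ii).

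*Part (iv).* Let $B=1$ and $g_*=\ell/((K+1)\theta)$. Let $\xi$ be the time since the previous actuation, conditioned on an actuation in the current slot. Stationarity gives
$$\mathbb E\xi=\frac1{\tau_n}=g_*+O(L^2),\qquad\Pr(A(t)=z+1)=\tau_n\Pr(\xi>z),\qquad\bar A=\frac{\mathbb E[\xi(\xi+1)]}{2\,\mathbb E\xi}.$$

Append a node $n+1$, which does not affect the first $n$ nodes. By Lemma 8 for this longer line, w.o.p. a trail from $(n+1,t)$ is $W$-steep with $W=c\,n^{1/(K+1)}\ell^{-11}$. Lemma 6 with $\kappa=0$ gives
$$\Pr(\mathcal E_0(n+1,t))\le q^{g_*}e^{CL^2}.$$
This event occurs whenever node $n+1$ receives consecutive packets at $t-\xi$ and $t$ and harvests nothing in $[t-\xi,t)$. Hence $\tau_n\mathbb Eq^\xi\le q^{g_*}e^{CL^2}$.

By Markov's inequality, $\Pr(\xi\le g_*-C'L^2)\le\ell^{-2}$ for a large constant $C'$. Together with the estimate of $\mathbb E\xi$, this gives $\mathbb E|\xi-g_*|\le CL^2$. By (3), $\mathbb E[\xi^2;\xi>C_2\ell]=O(1)$ for a large constant $C_2$. Therefore
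$$\mathbb E\xi^2=g_*\mathbb E\xi+\mathbb E[\xi(\xi-g_*)]=g_*\mathbb E\xi+O(\ell L^2),$$
and $\bar A=g_*/2+O(L^2)$. ∎

## References

[1] M. Kountouris and N. Pappas, "Semantics-empowered communication for networked intelligent systems," *IEEE Commun. Mag.*, 2021.

[2] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuation in a wireless power transfer system," *IEEE INFOCOM Workshops*, 2023.

[3] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuated information and age of actuation in a data-caching energy harvesting actuator," *IEEE GLOBECOM*, 2024.

[4] A. Nikkhah, A. Ephremides, and N. Pappas, "Semantics in actuation systems: From age of actuation to age of actuated information," arXiv:2601.15496, 2026.

[5] A. Nikkhah, A. Ephremides, and N. Pappas, "When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators," arXiv:2610.22304, 2026.

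[6] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, 2020.

[7] P. Kaswan and S. Ulukus, "Timely tracking of a remote dynamic source via multi-hop renewal updates," arXiv:2304.01989, 2023.

[8] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[9] A. Arafa and S. Ulukus, "Timely updates in energy harvesting two-hop networks: Offline and online policies," *IEEE Trans. Wireless Commun.*, 2019.

[10] J. van den Berg and B. Tóth, "A signal-recovery system: Asymptotic properties, and construction of an infinite-volume process," *Stochastic Process. Appl.*, vol. 96, 2001.

[11] S. Volkov, "Forest fires on $\mathbb Z_+$ with ignition only at 0," arXiv:0907.1821, 2009.

[12] S. Bhattacharya and S. Volkov, "Forest fire model on $\mathbb Z_+$ with delays," arXiv:2411.13419, 2024.

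[13] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[14] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[15] C. M. Newman, "A surface view of first-passage percolation," *Proc. International Congress of Mathematicians*, Zürich, 1994.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
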